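\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\QM}{\mathcal{Q}}
\newcommand{\id}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Mutual information, matroids and quantum outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abbe characterized the matroids whose rank function is the uniform mutual information function of a binary multiple access channel (MAC). This paper asks whether new matroids appear when the inputs remain classical, over a fixed alphabet of size $q$, but the output may be a finite-dimensional quantum state. For $q=2$ and $q=3$ they do not: an integer valued mutual information function forces the output states to commute. They do for every $q\equiv 2 \pmod 4$ with $q\geq 6$, and for a set of alphabet sizes of density one. In particular, $U_{2,4}$ is represented over six letters by a MAC whose output consists of classical data and two qubits, whereas a classical representation would solve Euler's problem of the thirty-six officers. Prime powers $q\geq 4$ are left open. The first two sections set up the information measures and the matroids, the third contains the main results, and the fourth treats robustness and duality.
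\end{abstract}

\section{Information Measures}

Throughout, $\X$ is an alphabet of size $q\geq 2$, identified with $\mZ_q$ when convenient, and $E_m=\{1,\dots,m\}$. Entropies are von Neumann entropies in base $q$. Hilbert spaces are finite-dimensional, projections are orthogonal, and $\id$ is the identity matrix.

\begin{definition}
A $q$-ary MAC with $m$ users and quantum output is a family of density matrices $\{\rho_x : x\in\X^m\}$ on a system $Y$. Its uniform mutual information function (UMIF) is
$$S\mapsto I(X[S];YX[S^c]),\qquad S\subseteq E_m,$$
computed in the state $q^{-m}\sum_x |x\rangle\langle x|\otimes\rho_x$. The MAC is classical if the $\rho_x$ commute.
\end{definition}

In the classical case, a common eigenbasis serves as output alphabet, and one recovers the UMIF of \cite{abbe}. The operational meaning is the same in general: rates satisfying $\sum_{i\in S}R_i\leq I(X[S];YX[S^c])$ for all $S$ are achievable \cite{winter}.

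\begin{definition}
A $q$-ary source $(Z,Y)$ is a family of positive semidefinite matrices $\{\sigma_z: z\in\X^m\}$ on $Y$, of total trace one. Its entropy function is $h(S)=H(Z[S]|Y)$, computed in the state $\sum_z|z\rangle\langle z|\otimes\sigma_z$. We write $\sigma_{z[S]}$ for the sum of the $\sigma_{z'}$ with $z'[S]=z[S]$, and $\sigma=\sum_z\sigma_z$.
\end{definition}

Two standard equality cases will be used.
\begin{itemize}
\item[(H1)] $h(S)=|S|$ if and only if $\sigma_{z[S]}=q^{-|S|}\sigma$ for all $z[S]$.
\item[(H2)] For $J\subseteq S$, $h(J)=h(S)$ if and only if, for each $z[J]$, the matrices $\sigma_{z[S]}$ with $z[S]$ extending $z[J]$ have pairwise orthogonal supports.
\end{itemize}

\section{Matroids}

Our terminology is that of \cite{oxley}. The dual $N^*$ of a matroid $N$ with rank function $r$ has rank function $r^*(S)=|S|+r(S^c)-r(E_m)$. The uniform matroid $U_{2,m}$ has rank function $\min(2,|S|)$, and $U_{2,4}$ is its own dual.

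\begin{definition}
We denote by $\QM_q$ the class of matroids whose rank function is the UMIF of a $q$-ary MAC with quantum output, and by $\CM_q\subseteq\QM_q$ the class obtained from classical MACs.
\end{definition}

\begin{definition}
A matroid is $q$-entropic if its rank function is $S\mapsto H(Z[S])$ for a random vector $Z$ on $\X^m$.
\end{definition}

The support of such a $Z$ is a code whose projection on each $S$ has $q^{r(S)}$ elements, i.e., an almost affine code \cite{simonis}. For $U_{2,4}$, this is a pair of orthogonal Latin squares of order $q$. Such a pair exists if and only if $q\neq 2,6$ \cite{tarry,bose}.

\begin{lemma}\label{source}
Let $N$ be a matroid with rank function $r$. Then $N^*\in\QM_q$ if and only if $r$ is the entropy function of a $q$-ary source, and $N^*\in\CM_q$ if and only if $N$ is $q$-entropic.
\end{lemma}
\begin{proof}
A MAC with uniform inputs is a source $(X,Y)$, and its UMIF is $|S|+h(S^c)-h(E_m)$. Hence the UMIF is $r^*$ exactly when $h=r$.

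Conversely, given a source $(Z,Y)$, use it as additive noise, as in \cite{abbe}: on input $X$, the output is $(X+Z,Y)$. Since $X+Z$ is independent of $(Z,Y)$, we have $H(X[S]|X+Z,Y)=H(Z[S]|Y)$. This MAC is classical if $Y$ is trivial.

Finally, take a classical MAC with $h=r$ and condition on an output of positive probability. If $J$ is a basis of $S$, then $X[J]$ remains uniform by (H1) and determines $X[S]$ by (H2). So $N$ is $q$-entropic.
\end{proof}

We now define the matroids which will separate the two classes.

\begin{definition}
Let $k\geq3$, and let $\ell_1,\dots,\ell_k,\ell_*$ be pairwise non-proportional linear forms on $\mR^2$. We denote by $N_k$ the vector matroid of the following $3k+1$ forms in $(p,p')\in\mR^2\times\mR^2$, arranged in three blocks:
$$\ell_i(p)\ \ (i\in E_k\cup\{*\}),\qquad \ell_i(p')\ \ (i\in E_k),\qquad \ell_i(p+p')\ \ (i\in E_k).$$
\end{definition}

Describe a subset $S$ by its index sets $S_1,S_2,S_3$ in the three blocks. For $a=2,3$, put $\bar S_a=S_a$ if $|S_a|\leq1$ and $\bar S_a=E_k$ otherwise. We have the following elimination rule.
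\begin{itemize}
\item[(E)] The forms indexed by $S_2$ and $S_3$ determine, and are determined by, the forms $\ell_i(p)$ with $i\in\bar S_2\cap\bar S_3$, together with $\min(2,|S_2\cup S_3|)$ forms which depend on $p'$ through distinct $\ell_i$.
\end{itemize}
Indeed, if $|S_2|\geq2$, then $p'$ is known and can be subtracted from the third block. The case $|S_3|\geq2$ is symmetric. If $S_2=S_3=\{i\}$, take the difference of the two forms. In the other cases there is nothing to eliminate. Thus $N_k$ has rank function
\begin{equation}\label{rank}
r(S)=\min\big(2,|S_2\cup S_3|\big)+\min\big(2,|S_1\cup(\bar S_2\cap\bar S_3)|\big).
\end{equation}

A \emph{primary factor} of $q$ is a prime power $s>1$ which divides $q$ and is coprime to $q/s$. The next proof extracts a group from a code, in the manner of \cite{matus}, and ends with a count of a kind familiar for Latin squares based on groups, cf.\ \cite{evans}.

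\begin{lemma}\label{classical}
If $s$ is a primary factor of $q$, then $N_{s+1}^*\notin\CM_q$.
\end{lemma}
\begin{proof}
Otherwise, by Lemma \ref{source}, there is an almost affine code with matroid $N_k$, where $k=s+1\geq 3$. Let $A_1,A_2,A_3$ be its projections on the three blocks. Any two coordinates identify $A_a$ with $\X^2$. For $i\in E_k$, an $i$-line is the set of elements of $A_1$ with a given $i$-th coordinate.

Any two blocks have rank $4$, so the code is the graph of a map $\circ:A_1\times A_2\to A_3$ which is bijective in each argument. The three elements of index $i$ form a circuit, so $(u\circ y)[i]$ is a function of $u[i]$ and $y[i]$, again bijective in each argument. Fix $y_0\in A_2$, and define permutations $\tau_y$ of $A_1$ by
$$\tau_y(u)\circ y_0=u\circ y.$$
They generate a transitive group $\Gamma$. Each $\tau_y$ permutes the $i$-lines, in a way which depends only on $y[i]$ and is trivial if $y[i]=y_0[i]$. Let $\Gamma_i$ be the kernel of the action of $\Gamma$ on the $i$-lines.

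Let $i\neq j$. The normal subgroups $\Gamma_i$ and $\Gamma_j$ intersect trivially, so they commute. Given $y$, choose $y'$ with $y'[i]=y_0[i]$ and $y'[j]=y[j]$. Then $\tau_{y'}\in\Gamma_i$ and $\tau_{y'}^{-1}\tau_y\in\Gamma_j$, so $\Gamma=\Gamma_i\Gamma_j$. In particular $\Gamma_1$ commutes with $\Gamma_2\Gamma_3=\Gamma$. Likewise $\Gamma_2$ is central, and $\Gamma$ is abelian. It therefore acts regularly, and we may identify $A_1$ with $\Gamma$. The $i$-lines become the cosets of $\Gamma_i$, and $|\Gamma_i|=q$.

Let $\pi$ be the projection of $\Gamma$ on its Sylow subgroup of order $s^2$. The $s+1$ subgroups $\pi(\Gamma_i)\subseteq\Gamma_i$ have order $s$ and pairwise trivial intersections. Hence each nonzero element of the Sylow subgroup lies in exactly one of them.

The set $T$ of elements of $A_1$ with a given coordinate $*$ has size $q$ and meets every line once. Since $\pi^{-1}(\pi(\Gamma_i))$ is a union of $q/s$ cosets of $\Gamma_i$, it contains $q/s$ elements of $T$. Summing over $i$ gives
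$$(s+1)\,q/s=q+s\,|T\cap\ker\pi|.$$
Thus $s^2$ divides $q$, a contradiction.
\end{proof}

\section{Extremal Dependencies}

Lemma \ref{source} shows that a classical output plays no role in representing a matroid, since one can condition on its value. The class $\CM_q$ is therefore described by the literature on entropic matroids. It consists of the $\F_q$-representable matroids for $q=2,3$ \cite{matus,abbe,spirkl} and for $q=4,5$ \cite{four,five}, but not for $q=9$ \cite{simonis}.

A quantum output has no value on which to condition, and we ask whether this makes a difference: \emph{is $\QM_q=\CM_q$?} The extremal channels produced by polarization give no hint of a difference, as they behave like group homomorphisms even when the output is quantum \cite{nasser}. The answer turns out to depend on the alphabet.

\begin{thm}\label{small}
Let $q\in\{2,3\}$. Every $q$-ary MAC with quantum output whose UMIF is integer valued is classical. In particular, $\QM_q=\CM_q$.
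\end{thm}

\begin{thm}\label{euler}
We have $U_{2,4}\in\QM_q$ if and only if $q\geq3$. In particular, $U_{2,4}\in\QM_6\setminus\CM_6$. Moreover, $N_3^*\in\QM_q\setminus\CM_q$ for every $q\equiv2\pmod 4$ with $q\geq6$. In these separations, the output consists of classical data and two qubits.
\end{thm}

\begin{thm}\label{dense}
For every prime power $s$ there are integers $e$ and $f_0$ with the following property. If the smallest primary factor of $q$ is $s$, and $q$ has a primary factor $f\geq f_0$ with $f\equiv1\pmod e$, then $N_{s+1}^*\in\QM_q\setminus\CM_q$. Consequently, the set of $q$ for which $\QM_q\neq\CM_q$ has natural density one.
\end{thm}

Euler's problem has other quantum versions. Entangled pairs of quantum Latin squares of order six exist \cite{rather}, while unentangled orthogonal pairs do not \cite{ball}. Those are arrays of vectors subject to different conditions, and neither result is used here. The object behind Theorems \ref{euler} and \ref{dense} is a quantum perfect matching of a hypergraph, a notion studied in \cite{cui}.

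\subsection{Two and three letters}

\begin{proof}[Proof of Theorem \ref{small}]
The entropy function of the source $\sigma_x=q^{-m}\rho_x$ is integer valued, monotone, submodular and at most one on singletons. It is thus a matroid rank function $r$. Restrict $Y$ to the support of $\sigma$, and let $P_{x[S]}$ be the projection on the support of $\sigma_{x[S]}$. These projections decrease as $S$ grows. If $J$ is a basis of $S$, then (H1) and (H2) give
\begin{equation}\label{pvm}
\sum_{x[S-J]}P_{x[S]}=\id,\qquad \sigma_{x[S]}=q^{-r(S)}\sigma P_{x[S]}=q^{-r(S)}P_{x[S]}\sigma .
\end{equation}
So it suffices to show that the $P_x$ commute.

Fix a basis $B$ and a primitive $q$-th root of unity $\omega$. For $j\notin B$ and $v\in\mZ_q^B$, define the unitary matrix
$$U_j(v)=\sum_{x:\,x[B]=v}\omega^{x[j]}P_x .$$
For fixed $v$ these matrices commute, and each $P_x$ with $x[B]=v$ is a polynomial in them. The spectral projections of $U_j(v)$ are the $P_{x[B\cup j]}$ with $x[B]=v$, since they are dominated by the latter and both families sum to $\id$.

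Let $i\in B$, and let $\mathbf e_i$ be the corresponding unit vector. If $B-i$ spans $j$, the same comparison gives $P_{x[B\cup j]}=P_{x[(B-i)\cup j]}$, so $U_j$ is constant in direction $i$. Otherwise $(B-i)\cup j$ is a basis. By \eqref{pvm}, the projections $P_{x[B\cup j]}$, indexed by $(x[i],x[j])$ with $x[B-i]$ fixed, then form an array $(u_{ab})$ whose rows and columns sum to $\id$. In this case
\begin{equation}\label{zero}
\sum_{t\in\mZ_q}U_j(v+t\mathbf e_i)=0 .
\end{equation}
For $q=2$, it follows that $U_j(v)=\pm U_j(0)$ for all $v$, and we are done.

Let $q=3$. The entries of such an array commute \cite{wang}. Indeed, $u_{11}u_{22}u_{13}=u_{11}(\id-u_{21}-u_{23})u_{13}=0$, so $u_{11}u_{22}=u_{11}u_{22}u_{11}$ is Hermitian. Thus the values of $U_j$ on any axis-parallel line commute.

Let $U(t)$ and $V(t)$, $t\in\mZ_3$, be the restrictions of $U_j$ and $U_{j'}$ to two such lines. We claim that
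\begin{equation}\label{claim}
[U(t),V(t)]=0\ \text{ for all } t\quad\Longrightarrow\quad [U(t),V(t')]=0\ \text{ for all } t,t'.
\end{equation}
This is clear if $U$ or $V$ is constant. Otherwise, by \eqref{zero}, we can write $U(t)=A_+\omega^t+A_-\omega^{-t}$ and $V(t)=C_+\omega^t+C_-\omega^{-t}$, where $C_+$ and $C_-$ are normal. The coefficients of $\omega^{\pm2t}$ in $[U(t),V(t)]$ give $[A_\pm,C_\pm]=0$. Those in $[U(t),V(t)^*]$ give $[A_\pm,C_\mp^*]=0$, hence $[A_\pm,C_\mp]=0$ by normality. This proves \eqref{claim}.

Applying \eqref{claim} to parallel lines, we see that the nine values of $U_j$ on an axis-parallel plane commute. Each joint eigenvalue has the form $\omega^{g(t,t')}$, where in each variable $g$ is either always constant or always bijective. Such a $g$ is affine, because all permutations of $\mZ_3$ and all twelve Latin squares on $\mZ_3$ are affine. Hence the ratio $U_j(v+\mathbf e_i)U_j(v)^{-1}$ does not depend on $v$.

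By \eqref{claim}, applied to $U_j$ and $U_{j'}$ on the same line, this ratio commutes with $U_{j'}(v)$ for every $j'$ and $v$. Since $U_j(v')$ is the product of such ratios and of $U_j(v)$, it commutes with $U_{j'}(v)$.
\end{proof}

\subsection{Quantum transversals}

\begin{definition}
Let $R$ be a commutative ring with $q$ elements. A $k$-net over $R$ is a list of linear forms $\ell_1,\dots,\ell_k$ on $R^2$ such that $(\ell_i,\ell_j):R^2\to R^2$ is bijective whenever $i\neq j$. The elements of $R^2$ are its points, and the fibers of $\ell_i$ are its lines of direction $i$. A quantum transversal is a family of projections $\{P_p:p\in R^2\}$ on $\mathbb C^D$, $D\geq 1$, whose sum along every line is $\id$.
\end{definition}

For $D=1$, this is an ordinary transversal, i.e., a set of points meeting every line once. Recall that projections summing to $\id$ are automatically pairwise orthogonal.

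\begin{lemma}\label{mac}
If a $k$-net over a ring with $q$ elements has a quantum transversal, where $k\geq3$, then $U_{2,k+1}^*$ and $N_k^*$ belong to $\QM_q$. The output can be taken to be classical data together with one system of dimension $D$.
\end{lemma}
\begin{proof}
Let $w$ range over the $q$ elements of $\ker\ell_1$. Consider the source with components $\ell_1(p),\dots,\ell_k(p),w$ and matrices
$$\sigma_{p,w}=\frac{P_{p+w}}{q^2D}.$$
When two components are fixed, the point $p+w$ runs once through a line: a line of direction $1$ if $p$ is fixed, and a line of direction $i$ if $\ell_i(p)$ and $w$ are fixed. The corresponding matrices have orthogonal supports and sum to $\id/(q^2D)$. By (H1) and (H2), the entropy function is $\min(2,|S|)$.

Now let $p'$ be uniform on $R^2$ and independent of $(p,w,Y)$. Adjoin the components $\ell_i(p')$ and $\ell_i(p+p')$, and let $w$ stand for the element $*$. Rule (E) holds over $R$ with the same proof. The $\min(2,|S_2\cup S_3|)$ forms involving $p'$ which it leaves are jointly uniform and independent of $(p,w,Y)$. So the entropy function is \eqref{rank}. In both cases, the proof of Lemma \ref{source} supplies the MAC.
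\end{proof}

The next construction uses the Mermin--Peres square \cite{mermin,peres}, stretched along a M\"obius ladder. That parity constraints on a non-planar graph admit such operator solutions is due to Arkhipov \cite{arkhipov}. The point here is that the resulting projections fit in the addition table of $\mZ_q$.

\begin{lemma}\label{ladder}
Let $q=2n$, with $n\geq3$ odd. The $3$-net over $\mZ_q$ given by the forms $a$, $b$, $a+b$ has a quantum transversal with $D=4$.
\end{lemma}
\begin{proof}
Let $\mathsf I,\mathsf X,\mathsf Z$ be the usual Pauli matrices, with juxtaposition denoting tensor product. Define Hermitian involutions $O_j$, $j\in\mZ_{2n}$, by
\begin{align*}
O_0&=-\mathsf{IX}, & O_1&=\mathsf{XX}, & O_j&=\mathsf{ZZ} && (2\leq j\leq n-1),\\
O_n&=\mathsf{IZ}, & O_{n+1}&=\mathsf{XZ}, & O_{n+j}&=(-1)^j\,\mathsf{ZX} && (2\leq j\leq n-1).
\end{align*}
Cyclically consecutive matrices commute. Checking the cases $j=1$, $j=2$, $3\leq j<n$ and $j=n$, one finds
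\begin{equation}\label{rung}
O_{j+n-1}O_{j+n}=-O_{j-1}O_j\qquad\text{for all } j.
\end{equation}

Attach a matrix to each line of $\mZ_n^2$ as follows: $O_{2c-1}$ to the line $a=c$, $O_{2c}$ to the line $b=c$, and $(-1)^jO_{j-1}O_j$ to the line $a+b=j$. The last one is well defined by \eqref{rung}, since $n$ is odd. Consider the staircase of points
$$g_j=(\lceil j/2\rceil,\lfloor j/2\rfloor)\in\mZ_n^2,\qquad j\in\mZ_{2n}.$$
Every line contains exactly two of them, one of even index and one of odd index. The three matrices on the lines through $g_j$ commute, and their product is $(-1)^j\id$.

Identify $\mZ_q^2$ with $\mZ_2^2\times\mZ_n^2$. For $t\in\mZ_2^2$, let $P_{(t,g_j)}$ project on the joint eigenspace where, for $i=1,2,3$, the matrix on the line of direction $i$ through $g_j$ has eigenvalue $(-1)^{j+\ell_i(t)}$. As $t$ varies, these are precisely the four sign patterns with product $(-1)^j$. All other points receive the zero projection.

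A line of $\mZ_q^2$ has the form $\{t:\ell_i(t)=c\}\times\lambda$, for a line $\lambda$ of $\mZ_n^2$. If $O$ is the matrix on $\lambda$, the even point of $\lambda$ contributes $(\id+(-1)^cO)/2$, and the odd point contributes $(\id-(-1)^cO)/2$. The sum is $\id$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{euler}]
For $q\equiv2\pmod4$ with $q\geq6$, Lemmas \ref{mac} and \ref{ladder} represent $U_{2,4}$ and $N_3^*$ with two qubits, and $N_3^*\notin\CM_q$ by Lemma \ref{classical}. By Lemma \ref{source} and \cite{tarry,bose}, $U_{2,4}\in\CM_q$ exactly when $q\neq2,6$. Theorem \ref{small} then gives $U_{2,4}\notin\QM_2$.
\end{proof}

\begin{remark}
For $q$ as in Lemma \ref{ladder}, the measurements $\{P_{p+w}\}_w$ form a quantum $q$-coloring of the Latin square graph of $\mZ_q$. Classically, this Latin square does not even have one transversal.
\end{remark}

\subsection{Almost all alphabets}

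Lemma \ref{classical} rests on a divisibility obstruction modulo $s$. To remove it, we first need a Kochen--Specker parity proof modulo $s$. Harding, Jager and Smith \cite{harding} proved a closely related statement, namely that an infinite-dimensional Hilbert space has no nontrivial measure with values in a finite abelian group. We give a direct proof of the finite form needed here.

\begin{lemma}\label{ks}
For every $s\geq2$, there is a list of $n$ orthonormal bases of $\mR^{4s}$, with $n\equiv-1\pmod s$, in which every ray occurs a multiple of $s$ times.
\end{lemma}
\begin{proof}
Take the free $\mZ_s$-module on a symbol $\iota$ and on the rays $[u]$ of $\mR^{4s}$. Form its quotient by the elements $\phi-\iota$, where $\phi$ runs over the sums of the rays of an orthonormal basis. It suffices to show that $\iota=0$ in the quotient. Indeed, an identity $\iota=\sum_\phi c_\phi(\phi-\iota)$ in the free module says that $\sum c_\phi\phi=0$ and $\sum c_\phi=-1$, and we list each basis $c_\phi\in\{0,\dots,s-1\}$ times.

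In the quotient, two orthonormal bases of the same subspace have the same sum, since they have a common completion. For orthonormal $u,w$ and $0<a\leq1$, put
$$\gamma_a(u,w)=[\sqrt a\,u+\sqrt{1-a}\,w]+[\sqrt a\,u-\sqrt{1-a}\,w].$$
Let $u,u',w,w'$ be orthonormal, and let $u_\pm=(u\pm u')/\sqrt2$ and $w_\pm=(w\pm w')/\sqrt2$. For each sign, change basis in the plane spanned by $\sqrt a\,u\pm\sqrt{1-a}\,w$ and $\sqrt a\,u'\pm\sqrt{1-a}\,w'$. This gives
$$\gamma_a(u,w)+\gamma_a(u',w')=\gamma_a(u_+,w_+)+\gamma_a(u_-,w_-).$$
The right side is unchanged when $w$ and $w'$ are exchanged. Hence $\delta_a=\gamma_a(u,w)-\gamma_a(u',w)$ takes the same value at $w$ and at $w'$. Any two unit vectors of $\{u,u'\}^\perp$ are orthogonal to a third one, so $\delta_a$ does not depend on $w$.

Let $a,b>0$ with $a+b\leq1$. The plane spanned by $\sqrt{a+b}\,u+\sqrt{1-a-b}\,w$ and $w'$ has an orthonormal basis
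$$\sqrt a\,u+\sqrt{1-a}\,w_1,\qquad \sqrt b\,u+\sqrt{1-b}\,w_2,$$
where $w_1,w_2$ are unit vectors in the span of $w,w'$. The same $w_1,w_2$ work when $u$ is replaced by $-u$ or by $\pm u'$. Therefore
$$\gamma_{a+b}(u,w)+2[w']=\gamma_a(u,w_1)+\gamma_b(u,w_2),$$
and likewise for $u'$. Subtracting, $\delta_{a+b}=\delta_a+\delta_b$. In particular,
$$2[u]-2[u']=\delta_1=s\,\delta_{1/s}=0.$$
It follows that $2[u]$ has the same value for all rays, and so $2\iota=8s[u]=0$.

There are nine orthonormal bases of $\mR^4$ which use eighteen rays, each exactly twice \cite{cabello}. Taking the direct sum of $s$ copies, we get $9\iota=36s[u]=0$. Hence $\iota=9\iota-8\iota=0$.
\end{proof}

We now fix a prime power $s$, put $k=s+1$, and fix a list of bases $\phi_1,\dots,\phi_n$ as in Lemma \ref{ks}. Let $e$ be a large multiple of $s$, to be chosen in terms of $s$ only. Let $F$ be a field of order $f\equiv1\pmod e$, and let $G$ be the subgroup of index $e$ in $F^*$.

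We work with the product $k$-net over $\F_s\times F$. On $\F_s^2$ it consists of $s+1$ pairwise non-proportional forms. On $F^2$ it consists of the forms $\beta_ig_1+g_2$, for distinct $\beta_1,\dots,\beta_s\in F$, and of the form $g_1$. Points are written $(t,g)\in\F_s^2\times F^2$.

\begin{definition}
The level of the line $\{\ell_i(t)=a,\ \ell_i(g)=c\}$ is $c$. Lines of level zero are called central, and $L$ is the set of central lines. A set of lines is separated if any two of its non-central lines with the same direction have levels in different cosets of $G$. For a function $x$ on the points, $\partial x$ is the function on the lines obtained by summing $x$ along each line. Sets are identified with their indicator functions.
\end{definition}

The non-central lines can be covered exactly by ordinary points, using Wilson's method of cyclotomy \cite{wilson}. The central lines cannot. We will exchange a bounded number of ordinary points for projections which cover the same lines and the central lines as well. This follows the absorption strategy of design theory, cf.\ \cite{keevash}, with the switching cubes of discrete tomography \cite{hajdu} as exchanges.

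New lines will always be chosen by the following rule.
\begin{itemize}
\item[(S)] Suppose we are given a separated set of lines, and further lines whose levels are non-constant affine functions of parameters $y_1,y_2,\ldots\in F$. Suppose that no two of these functions, for lines of the same direction, are proportional. If $e$ is large in terms of the total number of lines, the parameters can be chosen so that the further lines are non-central, distinct and new, and the whole set is separated.
\end{itemize}
To see this, choose the parameters uniformly. A non-constant affine function vanishes with probability less than $1/e$, and lies in a given coset with probability less than $1/e$. For non-proportional $\alpha,\alpha'$, the probability that $\alpha=\eta\alpha'$ for some $\eta\in G$ is at most $|G|/f<1/e$. The union bound gives (S).

\begin{lemma}\label{clean}
For every $K$ there is $K'$, depending only on $K$ and $s$, such that the following holds when $e\geq K'$. Let $\Omega\supseteq L$ be a separated set of at most $K$ lines. Let $x$ be a signed sum of at most $K$ points, counted with multiplicity, all of whose lines are in $\Omega$, and assume that $|\partial x|\leq1$. Then there are sets $T^+,T^-$ of at most $K'$ points such that
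\begin{itemize}
\item[(i)] $\partial T^+-\partial T^-=\partial x$;
\item[(ii)] every line meets each of $T^+,T^-$ at most once, and no line of $\Omega$ meets both;
\item[(iii)] $\Omega$ and the lines meeting $T^+\cup T^-$ together form a separated set.
\end{itemize}
\end{lemma}
\begin{proof}
For each direction $j$, fix a nonzero $d_j\in\{0\}\times F^2$ with $\ell_j(d_j)=0$. For $J\subseteq E_k$, write $d_J=\sum_{j\in J}y_jd_j$. If $i\notin J$, the level of the line of direction $i$ through $p+d_J$ depends on exactly the parameters indexed by $J$. Each replacement below uses fresh parameters, chosen by (S) with respect to $\Omega$ and all the lines used so far.

First, replace each point $p$ of $x$, one at a time, by
$$\sum_{\emptyset\neq J\subseteq E_k}(-1)^{|J|+1}\,\{p+d_J\}.$$
This preserves $\partial x$, since in the full alternating sum the terms $J$ and $J\cup i$ cancel in direction $i$. On its line of direction $i$, the point $p$ is replaced by $p+y_id_i$. The other lines of direction $i$ which occur correspond to the nonempty $J\subseteq E_k-i$, so (S) applies to them. After these replacements we have the following property:
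\begin{itemize}
\item[($*$)] each point of the signed sum lies on at most one line of $\Omega$, and each line outside $\Omega$ contains either no point or exactly one point of each sign.
\end{itemize}

Next, suppose that a line of $\Omega$, of direction $i$, contains a positive point $p$ and a negative point $p'$. If $p=p'$, cancel them. Otherwise, replace $\{p\}-\{p'\}$ by
$$\sum_{\emptyset\neq J\subseteq E_k-i}(-1)^{|J|+1}\big(\{p+d_J\}-\{p'+d_J\}\big).$$
This preserves $\partial x$: in direction $i$ the points $p+d_J$ and $p'+d_J$ cancel, and in the other directions we argue as before.

For $j\neq i$, the lines of direction $j$ through $p$ and $p'$ are distinct and lie outside $\Omega$. They have different levels, by separation. Thus, for nonempty $J$ avoiding $i$ and $j$, the levels of the lines of direction $j$ through $p+d_J$ and $p'+d_J$ have the same nonzero linear part and different constant terms. They are not proportional. Levels belonging to different sets $J$ are not proportional either, in any direction, so (S) applies.

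On the two old lines of direction $j$, the points $p,p'$ are replaced by $p+y_jd_j$, $p'+y_jd_j$ with the same signs. Each new line receives one point of each sign, and no new point lies on a line of $\Omega$. Hence ($*$) is preserved, and the number of points on lines of $\Omega$ drops by two.

After at most $kK/2$ such steps, no line of $\Omega$ contains points of both signs. Since $|\partial x|\leq1$, each of these lines then contains at most one point. Let $T^+$ and $T^-$ be the positive and negative points. The numbers of points and lines used are bounded in terms of $K$ and $k$.
\end{proof}

\begin{lemma}\label{absorb}
There are $e$ and $f_0$, depending only on $s$, such that for every prime power $f\geq f_0$ with $f\equiv1\pmod e$, the above net over $\F_s\times F$ has a quantum transversal with $D=4s$.
\end{lemma}
\begin{proof}
We first cover the central lines. For each $\lambda\in L$ and $j\in E_n$, choose a point $p_{\lambda,j}=(t,0)+yd_i$ on $\lambda$, where $i$ is the direction of $\lambda$. By (S), we can arrange that the other lines through these points are non-central and distinct, and form a separated set $\Lambda$. Label the lines of $\Lambda$ through $p_{\lambda,j}$ with the basis $\phi_j$.

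Let $A=\F_s^2\times\{0\}$, so that $\partial A=sL$. We identify rays with rank one projections. For each $\Pi$ occurring in the list of bases, let $n_\Pi$ be its number of occurrences, and put
$$x_\Pi=\sum_{\lambda\in L}\ \sum_{j:\,\Pi\in\phi_j}\{p_{\lambda,j}\}-\frac{n_\Pi}{s}A,\qquad
x_0=\sum_{\lambda\in L}\ \sum_{j=1}^n\{p_{\lambda,j}\}-\frac{n+1}{s}A.$$
The coefficients are integers by Lemma \ref{ks}. The function $\partial x_\Pi$ is the indicator of the lines of $\Lambda$ whose label contains $\Pi$, and $\partial x_0=\Lambda-L$.

Apply Lemma \ref{clean} to $x_0$ and to each $x_\Pi$ in turn. Start with $\Omega=L\cup\Lambda$, and after each application add to $\Omega$ the lines meeting the sets just obtained. This produces sets of points $T_0^\pm,T_\Pi^\pm$ and sets of lines $\Lambda_0,\Lambda_\Pi$ such that
$$\partial T_0^+=\Lambda+\Lambda_0,\quad \partial T_0^-=L+\Lambda_0,\quad \partial T_\Pi^+=\partial x_\Pi+\Lambda_\Pi,\quad \partial T_\Pi^-=\Lambda_\Pi .$$
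The sets $L$, $\Lambda$, $\Lambda_0$ and all the $\Lambda_\Pi$ are pairwise disjoint, and their union is separated. Define a matrix valued function $P^0$ and a set of points $T$ by
$$P^0=T_0^-\,\id+\sum_\Pi\big(T_\Pi^+\,\Pi+T_\Pi^-\,(\id-\Pi)\big),\qquad T=T_0^++\sum_\Pi T_\Pi^- .$$
The projections in each label sum to $\id$. Therefore
\begin{equation}\label{abs}
\partial T=\Lambda+\Lambda_0+\sum_\Pi\Lambda_\Pi,\qquad \partial P^0=(L+\partial T)\,\id .
\end{equation}
All the sizes so far are bounded in terms of $s$ alone. We now fix $e$ to be a multiple of $s$ which is large enough for the preceding steps and ensures $e/s\geq|T|$.

It remains to cover the other lines. We use the following consequence of Weil's bound \cite{buratti}. There is $f_0=f_0(e,s)$ such that, if $f\geq f_0$, then for any distinct $\beta_1,\dots,\beta_s\in F$ and any cosets $G_1,\dots,G_s$ of $G$, some $y\in F$ satisfies $y+\beta_i\in G_i$ for all $i$. Choosing $g_1$ first and then $g_2=g_1y$, we can thus find $g\in F^2$ with $\ell_1(g),\dots,\ell_k(g)$ in any prescribed cosets.

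Extend $T$ to a list $T'$ having exactly $e/s$ points $(t,g)$ for each $t\in\F_s^2$, as follows. For each direction $i$ and each $a\in\F_s$, exactly $e$ members of the list will have $\ell_i(t)=a$. Those in $T$ have their values $\ell_i(g)$ in distinct cosets, by \eqref{abs} and separation. Distribute the remaining cosets bijectively among the others. This prescribes $k$ cosets for each new member, and we choose its $g$ accordingly.

The points $(t,\eta g)$, with $(t,g)\in T'$ and $\eta\in G$, then form a set $T''\supseteq T$ which meets every non-central line exactly once and meets no central line. By \eqref{abs}, the function
$$P=P^0+(T''-T)\,\id$$
sums to $\id$ along every line. Each value $P_p$ is a sum of projections, and these are pairwise orthogonal because they belong to a family summing to $\id$. So each $P_p$ is a projection.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dense}]
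Take $e$ and $f_0$ from Lemma \ref{absorb}. Since $s$ divides $e$, we have $f\neq s$. Write $q=s\,f\,f_1\cdots f_l$ as a product of primary factors. As $f_j>s$, there are $s+2$ pairwise non-proportional forms on $\F_{f_j}^2$. The first $s+1$ form a net, and the kernel of the last one is an ordinary transversal of it.

The product of these transversals with the quantum transversal of Lemma \ref{absorb} is a quantum transversal of the product $(s+1)$-net, over a ring with $q$ elements. Lemmas \ref{mac} and \ref{classical} give $N_{s+1}^*\in\QM_q\setminus\CM_q$.

For the density, fix $K$. If all primary factors of $q$ exceed $K$, then no prime $p\leq K$ divides $q$ exactly once. These $q$ have upper density at most
$$\prod_{p\leq K}\Big(1-\frac1p+\frac1{p^2}\Big).$$
For each prime power $s\leq K$, the reciprocals of the primes $p\geq f_0(s)$ with $p\equiv1\pmod{e(s)}$ have a divergent sum, by Dirichlet's theorem. So all $q$ outside a set of density zero are divisible by such a prime, and the corresponding primary factor can serve as $f$. The displayed product therefore bounds the upper density of $\{q:\QM_q=\CM_q\}$. It tends to zero as $K\to\infty$.
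\end{proof}

\section{Extensions}

\subsection{Quasi-extremal channels}

The separations do not depend on asking for exact integer values.

\begin{corol}
For every $M\in\QM_q\setminus\CM_q$, there is $\varepsilon>0$ such that the UMIF of any classical $q$-ary MAC differs from the rank function of $M$ by at least $\varepsilon$ on some set, whatever the size of its output alphabet.
\end{corol}
\begin{proof}
By the construction in Lemma \ref{source}, the functions $S\mapsto H(X[S]|Y)$ of classical MACs form the convex hull of the entropy functions of distributions on $\X^m$. This set is compact, hence so is the set of classical UMIFs. The latter does not contain the rank function of $M$.
\end{proof}

\subsection{Duality}

The classical entropy region is not closed under duality \cite{kaced}. With quantum outputs, the channel duality of Renes \cite{renes} applies user by user, as follows.

\begin{lemma}
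For every $q$, the class $\QM_q$ is closed under duality.
\end{lemma}
\begin{proof}
Given a source with entropy function $h$, let $|\varphi_z\rangle_{YR}$ purify $\sigma_z$, and form the state $\sum_z|z\rangle_A|z\rangle_{A'}|\varphi_z\rangle_{YR}$. Let $\hat Z$ be the outcome of measuring each component of $A$ in the Fourier basis, and let $\hat Y=A'R$. If only $A[S]$ is measured, the remaining systems are in a pure state given the outcome. Moreover, the state of $AY$ is diagonal in $z$. Hence
$$H(\hat Z[S]\hat Y)=H(\hat Z[S]A[S^c]Y)=|S|+H(Z[S^c]Y).$$
Subtracting the case $S=\emptyset$ gives $H(\hat Z[S]|\hat Y)=|S|+h(S^c)-h(E_m)$, and Lemma \ref{source} applies.
\end{proof}

\subsection{Remaining alphabets}

Our separations compare the two kinds of output over the same input alphabet: the matroids $U_{2,4}$ and $N_k^*$ are linear over all large enough fields. The obstruction of Lemma \ref{classical} is overcome above only when $q$ has at least two primary factors. We do not know whether $\QM_q\neq\CM_q$ for all such $q$, or for any prime power $q\geq4$. In particular, the smallest alphabet on which a quantum output yields a new matroid has four, five or six letters.

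\end{document}
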